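# Counting Kernel Sections: Polynomial Time for Four Views, #P-Completeness for Five

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear kernel section proves that the rank certificate of an affine coordinate-view presentation equals its Shannon capacity. Counting these sections is known to be #P-hard when the number of views grows with the input. This paper determines how many views the hardness requires.

With at most four views, every Grassmannian avoidance count $N_t$ is computable in deterministic polynomial time, even when $t$ and the finite field are part of the input. With five views, counting sections is #P-complete under Turing reductions over every fixed finite field, even when all five views have the same rank. For $q\ge7$, at least one sixth of all subspaces of the relevant dimension are sections in every such instance.

The dependence on the field changes at the same point. In each fixed dimension, finitely many polynomials in $q$ account for all four-view counts. Five-view section counts generate, with rational functions of $q$ as coefficients, the number of $\mathbb F_q$-solutions of every polynomial system over the integers.

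**Keywords:** confusability graphs; common complements; critical problem; four-subspace problem; counting complexity

**MSC 2020:** 05B35; 68Q17; 16G20; 94A15

## 1. Introduction

An affine coordinate-view presentation is a linear description of a zero-error channel. The states form a coset of an $r$-dimensional subspace $V\le\mathbb F_q^d$. Each of $L$ views reveals a fixed set of coordinates. Two states are confusable when their difference lies in one of the view kernels $K_1,\dots,K_L\le V$.

Simas [1] attaches to such a presentation the minimum view rank $t^*=r-\max_i\dim K_i$ and the Grassmannian avoidance counts
$$
N_t=\#\{R\le V:\ \dim R=t,\ R\cap K_i=0\text{ for all }i\}.
$$
The subspaces counted by $N_{t^*}$ are the linear *kernel sections*. A single section shows that the logarithmic Shannon capacity is $t^*\log q$, and one exists whenever $q\ge L$ [1, Theorems 5.4 and 5.11]. Counting sections is #P-hard already for $t^*=1$ [1, Corollary 5.16].

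That reduction spends one view on each clause of a Boolean formula. It leaves open what happens for a channel with only a few views, each revealing many coordinates. *Can a bounded number of views make the count hard, and if so, how many are needed?*

The answer is five, over every finite field.

The question also has an elementary matrix form. Suppose that all views have rank $t$. The complements of $K_1$ are the graphs of the $(r-t)\times t$ matrices $X$, and each further view asks that a square matrix $C_i+D_iX$ be invertible. The matrices satisfying three such conditions can be counted in polynomial time. Counting those that satisfy four is #P-complete.

**Contributions.**

1. **Polynomial time for four views.** For $L\le4$, all counts $N_t$ are computable deterministically in time polynomial in $r$, $d$, and $\log q$ (Theorem 4.5). The algorithm sums over all isomorphism classes of four-subspace systems without listing them.

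2. **Recovery of intersection data from avoidance.** For fixed $L$, the number of subspaces meeting the kernels in prescribed dimensions can be recovered from polynomially many section counts. Every query has the same number $L$ of views, all of equal rank (Theorem 5.3).

3. **Hardness for five views.** For every fixed $q$ and fixed $L\ge5$, counting the sections of equal-rank presentations is #P-complete under polynomial-time Turing reductions (Theorem 6.4).

4. **Dependence on the field.** Four-view counts in a fixed dimension are values of finitely many polynomials in $q$ (Corollary 4.6). Five-view section counts span the solution counts of all integer polynomial systems over the rational functions of $q$ (Theorem 6.3).

**Roadmap.** Sections 2 and 3 fix the model and express $N_t$ as a sum of homomorphism counts. Section 4 evaluates that sum for four views. Section 5 recovers intersection data by adding free coordinates. Section 6 proves the five-view results. Section 7 compares them with earlier work.

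## 2. Model and Basic Quantities

### 2.1 Presentations and subspace systems

**Definition 2.1 (Subspace system).** An *$L$-system* over $\mathbb F=\mathbb F_q$, with $L\ge1$, is a tuple $T=(T_0;T_1,\dots,T_L)$ consisting of a finite-dimensional space $T_0$ and subspaces $T_i\le T_0$. Its *dimension* is $\dim T_0$, and its *dimension vector* is $\underline{\dim}\,T=(\dim T_0,\dots,\dim T_L)$. A *morphism* $T\to T'$ is a linear map $T_0\to T_0'$ that carries each $T_i$ into $T_i'$. Write
$$
[T,T']=\dim_{\mathbb F}\operatorname{Hom}(T,T').
$$

A presentation gives the system $\mathcal A=(V;K_1,\dots,K_L)$. Conversely, every system comes from a presentation with $L$ views. Give view $i$ its own nonempty block of coordinates, consisting of linear forms with common kernel $K_i$, and append a basis of $V^*$ as unviewed coordinates. Both conversions take polynomial time, so the two input formats are interchangeable.

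**Definition 2.2 (Equal rank).** A system is *equal-rank* if its kernels have the same dimension. Its sections are then the common complements of the kernels. Write $N_*(\mathcal A)$ for their number.

**Definition 2.3 (Intersection profile).** For $\mathbf c\in\mathbb Z^L$, put
$$
P_s(\mathcal A;\mathbf c)=\#\{R\le V:\ \dim R=s,\ \dim(R\cap K_i)=c_i\text{ for all }i\}.
$$

### 2.2 Standing notation

The number of injective linear maps $\mathbb F^c\to\mathbb F^a$ is
$$
\operatorname{inj}(c,a)=\prod_{j=0}^{c-1}(q^a-q^j).
$$
It also counts the surjections $\mathbb F^a\to\mathbb F^c$, and it vanishes exactly when $c>a$. The graph of a linear map $C$ is denoted by $\operatorname{gr}C$. When the field is part of the input, it is given explicitly, with arithmetic costing $\operatorname{poly}(\log q)$ bit operations.

### 2.3 The four-line witness

Let $W=\mathbb F^2$, and let $A$ be a matrix such that $A$ and $A-I$ are invertible. The kernels
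$$
W\oplus0,\qquad 0\oplus W,\qquad \operatorname{gr}I,\qquad \operatorname{gr}A
$$
are four skew lines in projective three-space.

That space has $(q^2+1)(q^2+q+1)$ lines. The numbers of lines meeting one, two, and three specified skew lines are $q^3+2q^2+q+1$, $(q+1)^2$, and $q+1$. The lines meeting all four kernels are the spaces $U\oplus U$, where $U$ is an eigenline of $A$. Inclusion–exclusion gives
$$
N_2=q^4-3q^3+5q-1+\#\{\text{eigenlines of }A\}.
$$
Thus four views already detect how a polynomial factors over $\mathbb F$. Section 4 shows that such factorization data, together with matrix ranks, always suffice.

## 3. Finite Counting Preliminary

Fix an $L$-system $\mathcal A$. For any $L$-system $T$, define
$$
w(T)=\frac{q^{[T,\mathcal A]}}{|\operatorname{Aut}T|}.
$$
For a dimension vector $\mathbf u=(u_0,\dots,u_L)$, define
$$
\mu(\mathbf u)=\prod_{i=1}^L(-1)^{u_i}q^{\binom{u_i}{2}}.
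$$

**Proposition 3.1 (Homomorphism expansion).** *With $T$ ranging over the isomorphism classes of $L$-systems of dimension $t$,*
$$
N_t(\mathcal A)=\sum_T\mu(\underline{\dim}\,T)\,w(T).
$$

*Proof.* The product $|\mathrm{GL}_t(\mathbb F)|\,N_t(\mathcal A)$ counts the linear maps $f:\mathbb F^t\to V$ with $f^{-1}(K_i)=0$ for every $i$. By the $q$-binomial theorem, the sum
$$
\sum_{U\le E}(-1)^{\dim U}q^{\binom{\dim U}{2}}
$$
equals $1$ if $E=0$ and vanishes otherwise. Apply this identity to each $E=f^{-1}(K_i)$ and exchange the order of summation. The result is
$$
|\mathrm{GL}_t(\mathbb F)|\,N_t(\mathcal A)
=\sum_{T=(\mathbb F^t;T_1,\dots,T_L)}\mu(\underline{\dim}\,T)\,q^{[T,\mathcal A]}.
\tag{1}
$$
The isomorphism class of $T$ occurs $|\mathrm{GL}_t(\mathbb F)|/|\operatorname{Aut}T|$ times on the right. ∎

The sum (1) has at most $q^{Lt^2}$ terms, each computable by Gaussian elimination. For fixed $q$ and $L$, the count is therefore computable in polynomial time whenever $t$ is bounded.

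**Lemma 3.2 (Weights of direct sums).** *If $T$ and $T'$ have no common indecomposable summand, then*
$$
w(T\oplus T')=q^{-[T,T']-[T',T]}\,w(T)\,w(T').
\tag{2}
$$
*If $X$ is indecomposable and the local ring $\operatorname{End}X$ has residue field of size $Q$, then*
$$
w(X^m)=q^{m[X,\mathcal A]-m^2[X,X]}\prod_{j=1}^m(1-Q^{-j})^{-1}.
\tag{3}
$$

*Proof.* An endomorphism is invertible exactly when it is invertible modulo the Jacobson radical. In the first case, the radical contains both off-diagonal Hom spaces. Hence
$$
|\operatorname{Aut}(T\oplus T')|=|\operatorname{Aut}T|\,|\operatorname{Aut}T'|\,q^{[T,T']+[T',T]}.
$$
In the second case, the endomorphism ring has $q^{m^2[X,X]}$ elements, and its quotient by the radical is the ring of $m\times m$ matrices over $\mathbb F_Q$. The proportion of units is therefore $\prod_{j=1}^m(1-Q^{-j})$. Finally, $[\,\cdot\,,\mathcal A]$ is additive on direct sums. ∎

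## 4. Four Views and Polynomial-Time Counting

Zero kernels do not change $N_t$, so assume $L=4$ throughout this section.

### 4.1 The four-subspace classification

The Euler form on dimension vectors is
$$
\langle\mathbf u,\mathbf v\rangle=\sum_{i=0}^4u_iv_i-v_0\sum_{i=1}^4u_i.
$$
The following classical theorem is the structural input to the algorithm. The classification is due to Gelfand and Ponomarev [4] and Nazarova [5]. Normal forms over arbitrary fields are given in [6], and the vanishing of Hom and Ext behind (4) is part of [7]. Mróz [8] tabulates the systems and their dimension vectors.

**Theorem 4.1 (Four-subspace theorem).** *The isomorphism classes of indecomposable $4$-systems over $\mathbb F$ are partitioned into blocks of three kinds.*

* **Singletons.** *These are the preprojective and preinjective systems. Each has endomorphism ring $\mathbb F$. There are boundedly many in each dimension, given by explicit block matrices with entries $0$ and $1$ that do not depend on the field.*

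* **Three exceptional tubes.** *A string of length $\ell\ge1$ is a pair of maps $\alpha:W_1\to W_2$, $\beta:W_2\to W_1$ acting as*
  $$b_1\mapsto b_2\mapsto\cdots\mapsto b_\ell\mapsto0$$
  *on a basis of $W_1\oplus W_2$ that alternates between the two summands. There are two strings of each length. The systems*
  $$(W_1\oplus W_2;\ W_1,\ \operatorname{gr}\alpha,\ W_2,\ \operatorname{gr}\beta)$$
  *form one tube. Permuting the subspaces gives one tube for each partition of $\{1,2,3,4\}$ into pairs.*

* **Homogeneous tubes.** *There is one tube for each monic irreducible $\varphi\in\mathbb F[z]$ other than $z$ and $z-1$. Its member of length $\ell\ge1$ is*
  $$X_{\varphi,\ell}=(W\oplus W;\ W\oplus0,\ 0\oplus W,\ \operatorname{gr}1,\ \operatorname{gr}z),\qquad W=\mathbb F[z]/(\varphi^\ell).$$

*The slope $(u_1+u_2+u_3+u_4)/u_0$ of the dimension vector equals $2$ exactly on the tubes. Order the blocks by increasing slope, breaking ties arbitrarily. If $X$ lies in an earlier block than $Y$, then*
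$$
[Y,X]=0,\qquad [X,Y]=\langle\underline{\dim}\,X,\underline{\dim}\,Y\rangle.
\tag{4}
$$

The classification does not by itself evaluate Proposition 3.1 efficiently. A single tube contributes superpolynomially many direct sums of dimension at most $t$, and exponentially many tubes contribute. The next two subsections handle these difficulties in turn.

### 4.2 Tables of weights

**Lemma 4.2 (Morphisms inside a tube).** *Let $X$ be a member of length $\ell$ of a tube. There are indices $a,b\in\{1,2,3,4\}$, read from the normal form of $X$, such that*
$$
[X,T]=\dim T_a,\qquad [T,X]=\dim T_b
$$
*for every direct sum $T$ of members of that tube of length at most $\ell$.*

*Proof.* A morphism within a tube preserves the two displayed summands, so it is block diagonal. It preserves the two graphs exactly when it commutes with the maps defining them.

In a homogeneous tube, morphisms are therefore homomorphisms of $\mathbb F[z]$-modules. The module defining $T$ has dimension $\dim T_1$ and is killed by $\varphi^\ell$. The generator of $\mathbb F[z]/(\varphi^\ell)$ may be sent to any of its elements, so $[X,T]=\dim T_1$.

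In an exceptional tube, a morphism from $X$ is determined by the image of $b_1$. Every alternating composite of $\ell$ structure maps vanishes on $T$. Thus $b_1$ may be sent to any vector in the corresponding summand of $T$, and that summand is one of the subspaces $T_a$.

Transposing the structure maps reverses morphisms and preserves the dimensions of the two summands. It takes strings and cyclic modules to strings and cyclic modules of the same length. The formula for $[T,X]$ follows. ∎

Fix $t\le r$. For a set $\mathcal S$ of indecomposables, define its *table* by
$$
Z_{\mathcal S}(\mathbf u)=\sum_T w(T)\qquad(u_0\le t).
$$
Here $T$ ranges over the isomorphism classes of direct sums of members of $\mathcal S$ with dimension vector $\mathbf u$. A table has at most $(t+1)^5$ entries. Multiply tables by
$$
(Z*Z')(\mathbf x)=\sum_{\mathbf u+\mathbf v=\mathbf x}q^{-\langle\mathbf u,\mathbf v\rangle}Z(\mathbf u)Z'(\mathbf v).
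$$
Bilinearity of the Euler form makes this product associative. Its identity is $Z_\varnothing$.

**Lemma 4.3 (Table recurrences).**

1. *If every member of $\mathcal S$ lies in an earlier block than every member of $\mathcal S'$, then $Z_{\mathcal S\cup\mathcal S'}=Z_{\mathcal S}*Z_{\mathcal S'}$.*

2. *Suppose that $\mathcal S$ and $X\notin\mathcal S$ lie in one tube, and that no member of $\mathcal S$ is longer than $X$. With $a,b$ as in Lemma 4.2,*
$$
Z_{\mathcal S\cup\{X\}}(\mathbf x)
=\sum_{\substack{m\ge0,\ \mathbf u\\ \mathbf u+m\,\underline{\dim}X=\mathbf x}}
q^{-m(u_a+u_b)}\,Z_{\mathcal S}(\mathbf u)\,w(X^m).
$$

*Proof.* By the Krull–Schmidt theorem, each system counted on the left splits uniquely, up to isomorphism, into the two indicated parts. Apply (2). Its exponent is given by (4) in the first case and by Lemma 4.2 in the second. ∎

### 4.3 One matrix pencil for all homogeneous tubes

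Let $\pi_i:V\to V/K_i$ be the quotient maps, and consider the polynomial matrix
$$
\Pi(z)=
\begin{pmatrix}
\pi_3|_{K_1}&\pi_3|_{K_2}\\
\pi_4|_{K_1}&z\,\pi_4|_{K_2}
\end{pmatrix}.
$$
Let $\delta_1,\dots,\delta_\rho$ be the nonzero diagonal entries of its Smith normal form. Their product divides a nonzero minor of $\Pi(z)$, so it has degree at most $\dim K_2\le r$. Write $v_\varphi(\delta)$ for the multiplicity of $\varphi$ in $\delta$.

**Lemma 4.4 (Homogeneous Hom dimensions).** *For every homogeneous tube and every $\ell\ge1$,*
$$
[X_{\varphi,\ell},\mathcal A]
=\deg\varphi\,\Bigl(\ell\,(\dim K_1+\dim K_2-\rho)+\sum_{j=1}^\rho\min\{\ell,v_\varphi(\delta_j)\}\Bigr).
$$

*Proof.* Put $W=\mathbb F[z]/(\varphi^\ell)$. A morphism is a pair of linear maps $f_1:W\to K_1$ and $f_2:W\to K_2$ such that
$$
\pi_3\bigl(f_1(x)+f_2(x)\bigr)=0,\qquad
\pi_4\bigl(f_1(x)+f_2(zx)\bigr)=0
$$
for all $x\in W$. These pairs form the kernel of $\Pi(z)$ on $(K_1\oplus K_2)\otimes W^*$, with $z$ acting on $W^*$ by transposition.

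The modules $W^*$ and $W$ are isomorphic, so the kernel can be read from the Smith form acting on copies of $W$. Each zero column contributes $\ell\deg\varphi$. The entry $\delta_j$ contributes $\min\{\ell,v_\varphi(\delta_j)\}\deg\varphi$. ∎

Define the *type* of $\varphi$ to be
$$
\bigl(\deg\varphi;\ v_\varphi(\delta_1),\dots,v_\varphi(\delta_\rho)\bigr).
$$
The residue field of $\operatorname{End}X_{\varphi,\ell}$ has size $q^{\deg\varphi}$. By (3) and Lemmas 4.2–4.4, homogeneous tubes of the same type have the same table.

### 4.4 The algorithm

**Theorem 4.5 (Four-view counting).** *For presentations with at most four views, all counts $N_0,\dots,N_r$ can be computed deterministically in time polynomial in $r$, $d$, and $\log q$.*

*Proof.* Fix $t\le r$. Only indecomposables of dimension at most $t$ affect the tables.

*Step 1: singletons and exceptional tubes.* List their $O(t)$ relevant members $X$. Compute $[X,\mathcal A]$ and $[X,X]$ by Gaussian elimination. Formula (3), with $Q=q$, gives the weights $w(X^m)$ and hence the table of each singleton. For each exceptional tube, insert its members in order of nondecreasing length, using Lemma 4.3(2).

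*Step 2: types and their multiplicities.* Compute the Smith form of $\Pi(z)$, which takes deterministic polynomial time [15]. For each $m$, let $g_m$ be the product of the distinct monic irreducible factors of $\delta_1\cdots\delta_\rho$ of degree $m$, omitting $z$ and $z-1$. Distinct-degree factorization computes these products deterministically in time polynomial in $r$ and $\log q$ [16].

The factors of $g_m$ with $v_\varphi(\delta_j)\ge\ell$ have product
$$
\gcd(g_m^\ell,\delta_j)\big/\gcd(g_m^{\ell-1},\delta_j).
$$
Split $g_m$ by taking greatest common divisors with these polynomials, for $j\le\rho$ and $\ell\le r$. Each resulting piece collects the factors of one type. Its degree divided by $m$ is the number of tubes of that type, so no further factorization is needed.

Every remaining tube of degree $m$ has type $(m;0,\dots,0)$. The number of such tubes is obtained by subtraction from Gauss's formula for the number of monic irreducibles of degree $m$. At most $r+t$ types are relevant.

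*Step 3: homogeneous tubes.* For each type, compute the table $Z$ of one tube from (3) and Lemmas 4.2–4.4. If the type has $n$ tubes, their combined table is
$$
Z^{*n}=\sum_{j=0}^{\min\{n,t\}}\binom nj\,(Z-Z_\varnothing)^{*j}.
\tag{5}
$$
Terms with $j>t$ vanish because $Z-Z_\varnothing$ is supported in positive dimension. Thus (5) needs at most $t$ table products, although $n$ may be as large as $q^t$.

*Step 4: assembly.* Multiply the tables in order of increasing slope, taking tubes of one type consecutively. By Lemma 4.3(1), the result is the table $Z_{\mathrm{all}}$ of all indecomposables. Proposition 3.1 gives
$$
N_t=\sum_{\mathbf u:\ u_0=t}\mu(\mathbf u)\,Z_{\mathrm{all}}(\mathbf u).
$$

*Bit complexity.* The procedure uses polynomially many rational operations. Every table entry is a sum of weights of distinct isomorphism classes of one dimension $u_0\le t$. This includes the entries of $(Z-Z_\varnothing)^{*j}$ in (5), which count systems with a nonzero summand in each of $j$ specified tubes.

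Multiplying such an entry by $|\mathrm{GL}_{u_0}(\mathbb F)|$ gives a sum of terms $q^{[T,\mathcal A]}$ over some quadruples of subspaces of $\mathbb F^{u_0}$. This is an integer at most $q^{4t^2+rt}$. All table entries therefore have polynomial bit length, as do the scalar factors in the recurrences. ∎

**Corollary 4.6 (Finitely many counting polynomials).** *For each $r$ there is a finite set $\mathcal P_r\subset\mathbb Q[z]$ with the following property. For every $q$, every count $N_t$ of an $r$-dimensional system over $\mathbb F_q$ with at most four kernels equals $g(q)$ for some $g\in\mathcal P_r$.*

*Proof.* The algorithm reads the following data from $\mathcal A$: its dimension vector, the Hom dimensions of Step 1, the rank $\rho$, and the types and multiplicities of the factors of the $g_m$. For fixed $r$ and $t$, these data have finitely many possible values. Once they are fixed, the output is a rational function of $q$. In particular, each $n$ in (5) is a polynomial in $q$, and the sum may be extended to $j\le t$.

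A rational function over $\mathbb Q$ that takes integer values at infinitely many integers is a polynomial. Any other function that arises is used for only finitely many $q$, and may be replaced by finitely many constants. ∎

## 5. Free Coordinates and Intersection Profiles

A section count appears to record only whether intersections vanish. Two ways of adding free coordinates recover the dimensions of those intersections. Neither adds a view.

Throughout this section, $\mathcal A=(V;K_1,\dots,K_L)$ has $r=\dim V$ and $k_i=\dim K_i$.

### 5.1 Coordinates hidden from one view

For $k\ge\max_i k_i$, choose spaces $E_i$ of dimension $k-k_i$ and put
$$
\mathcal A^{[k]}=\Bigl(V\oplus\bigoplus_jE_j;\ K_1\oplus E_1,\dots,K_L\oplus E_L\Bigr).
$$
The coordinates of $E_i$ are revealed by every view except view $i$. All kernels have dimension $k$, so this system is equal-rank.

**Lemma 5.1 (Rank equalization).** *For every $k\ge\max_i k_i$,*
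$$
\operatorname{inj}(k,k)\,N_*(\mathcal A^{[k]})
=\left(\prod_{i=1}^L\frac{\operatorname{inj}(k,k)}{\operatorname{inj}(k_i,k)}\right)
\sum_{j=0}^{\min\{k,r\}}\operatorname{inj}(j,k)\,N_{r-j}(\mathcal A).
\tag{6}
$$

*Proof.* Count the linear maps $H:V\oplus\bigoplus_jE_j\to\mathbb F^k$ that are injective on every $K_i\oplus E_i$.

Such a map is surjective, and its kernel is a common complement. Each common complement is the kernel of $\operatorname{inj}(k,k)$ such maps. This gives the left side.

Alternatively, choose $H|_V$ first. Its kernel avoids every $K_i$. Each avoiding subspace of codimension $j$ is the kernel of $\operatorname{inj}(j,k)$ maps $V\to\mathbb F^k$. The restrictions to the spaces $E_i$ are then chosen independently. The image of a basis of $E_i$ must complete a basis of $H(K_i)$ to a basis of $\mathbb F^k$, which leaves $\operatorname{inj}(k,k)/\operatorname{inj}(k_i,k)$ choices. ∎

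### 5.2 Coordinates revealed by one view

For $\mathbf a\in\mathbb Z_{\ge0}^L$, choose spaces $F_i$ of dimension $a_i$. Let $\mathcal A^{(\mathbf a)}$ have ambient space $V\oplus\bigoplus_jF_j$ and kernels
$$
K_i\oplus\bigoplus_{j\ne i}F_j\qquad(1\le i\le L).
$$
The coordinates of $F_i$ are revealed by view $i$ alone.

Let $M_t(\mathbf c)$ be the number of linear maps $f:\mathbb F^t\to V$ with $\dim f^{-1}(K_i)=c_i$ for all $i$.

**Lemma 5.2 (Private coordinates).** *With $\mathbf 1=(1,\dots,1)$,*
$$
\operatorname{inj}(t,t)\,N_t(\mathcal A^{(\mathbf a)})
=\sum_{\mathbf c\in\{0,\dots,t\}^L}M_t(\mathbf c)\prod_{i=1}^Lq^{a_i(t-c_i)}\operatorname{inj}(c_i,a_i),
\tag{7}
$$
*and*
$$
M_t(\mathbf c)=\sum_{s=0}^t\operatorname{inj}(s,t)\,P_s\bigl(\mathcal A;\mathbf c-(t-s)\mathbf 1\bigr).
\tag{8}
$$

*Proof.* Write a linear map $\mathbb F^t\to V\oplus\bigoplus_jF_j$ as $(f,g_1,\dots,g_L)$. The inverse image of the $i$th kernel is $f^{-1}(K_i)\cap\ker g_i$. It vanishes exactly when $g_i$ is injective on $f^{-1}(K_i)$. If that space has dimension $c_i$, there are $q^{a_i(t-c_i)}\operatorname{inj}(c_i,a_i)$ choices for $g_i$. The choices are independent, which proves (7).

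For (8), classify $f$ by its image $R$. If $\dim R=s$, there are $\operatorname{inj}(s,t)$ surjections onto $R$. Each satisfies $\dim f^{-1}(K_i)=t-s+\dim(R\cap K_i)$. ∎

### 5.3 Triangular inversion

**Theorem 5.3 (Section counts determine the intersection profile).** *Fix $L$, and let $s\le r$. Every number $P_s(\mathcal A;\mathbf c)$ is computable in polynomial time from the section counts of the equal-rank $L$-systems*
$$
\bigl(\mathcal A^{(\mathbf a)}\bigr)^{[k]},
\qquad \mathbf a\in\{0,\dots,s\}^L,
$$
*where $k$ runs from the largest kernel dimension of $\mathcal A^{(\mathbf a)}$ to its ambient dimension.*

*Moreover, $P_s(\mathcal A;\mathbf c)$ is a linear combination of these counts. The coefficients are values at $q$ of rational functions that depend only on $s$, $\mathbf c$, and $\underline{\dim}\,\mathcal A$, and that have no poles at prime powers.*

*Proof.* Fix $\mathbf a$. Let $r'$ be the dimension of $\mathcal A^{(\mathbf a)}$, and let $k'$ be its largest kernel dimension. Then $N_{r'-j}(\mathcal A^{(\mathbf a)})=0$ for $j<k'$. Apply (6) to this system for $k=k',\dots,r'$. Each equation introduces one new unknown, $N_{r'-k}(\mathcal A^{(\mathbf a)})$, with a nonzero coefficient. This determines all avoidance counts of $\mathcal A^{(\mathbf a)}$.

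Next fix $t\le s$. In (7), the coefficient of $M_t(\mathbf c)$ vanishes unless $\mathbf c\le\mathbf a$ coordinatewise, and it is nonzero for $\mathbf c=\mathbf a$. The equations indexed by $\mathbf a\in\{0,\dots,t\}^L$ therefore determine all $M_t(\mathbf c)$.

Finally, (8) determines $P_t$ from $M_t$ and $P_0,\dots,P_{t-1}$.

For fixed $L$, the number of queries, their dimensions, and the sizes of these triangular systems are polynomial in $r$. Every unknown counts subspaces or linear maps, and so has polynomial bit length. The coefficients of the equations are polynomials in $q$ determined by the dimensions. Those on the diagonals are products of powers of $q$ and factors $q^a-q^j$ with $j<a$. This proves the last assertion. ∎

Together with Theorem 4.5, this shows that the entire intersection profile of four subspaces is computable in polynomial time.

## 6. Five Views and Counting Hardness

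By Theorem 5.3, it suffices to encode a hard count in one entry of a five-view intersection profile. The encoding below adapts standard constructions, credited in Section 7. It is given in full because it must have polynomial size and work over every field.

### 6.1 Quadratic equations as intersection conditions

**Lemma 6.1 (Reduction to two operators).** *Let $C_1,\dots,C_h$ be operators on a space $E$, with $C_h=I$. On $W=E^h$, define*
$$
A(w_1,\dots,w_h)=(0,w_1,\dots,w_{h-1}),\qquad
B(w_1,\dots,w_h)=\Bigl(\sum_jC_jw_j,\,0,\dots,0\Bigr).
$$
*The subspaces invariant under $A$ and $B$ are exactly the spaces $U^h$, where $U\le E$ is invariant under every $C_j$.*

*Proof.* Each such $U^h$ is invariant. Conversely, let $\widetilde U$ be invariant and put
$$
U=\{u\in E:(u,0,\dots,0)\in\widetilde U\}.
$$
Applying powers of $A$ gives $U^h\subseteq\widetilde U$. Applying $BA^{j-1}$ gives $C_jU\subseteq U$.

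For $w\in\widetilde U$ and $1\le j\le h$,
$$
BA^{h-j}w=\Bigl(w_j+\sum_{l<j}C_{h-j+l}\,w_l,\ 0,\dots,0\Bigr)\in\widetilde U.
$$
Induction on $j$ gives $w_j\in U$. Hence $\widetilde U=U^h$. ∎

**Proposition 6.2 (Five-kernel encoding).** *Let $Q_1,\dots,Q_m$ be integer quadratic forms in $n\ge2$ variables. One can construct in polynomial time an integer $h$ and a five-view presentation $\mathcal A$ with an integer generator matrix. Its dimension vector is the same over every field, and over every $\mathbb F_q$,*
$$
P_{4h}(\mathcal A;2h\mathbf 1)
=\binom n2_q+\#\{[x]\in\mathbb P^{n-1}(\mathbb F_q):Q_1(x)=\dots=Q_m(x)=0\}.
$$

*Proof.* Let $\operatorname{Sym}_n$ be the space of symmetric $n\times n$ matrices. Replace each monomial $x_ix_j$ of $Q_l$ by the entry $Y_{ij}$. This gives a linear form $\lambda_l$ on $\operatorname{Sym}_n$ with $\lambda_l(xx^{\mathsf T})=Q_l(x)$.

On $E=\operatorname{Sym}_n\oplus\,\mathbb F^n$, list the operators
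$$
\begin{aligned}
(Y,v)&\mapsto(Y,0),\\
(Y,v)&\mapsto(0,Ye_j)&&(1\le j\le n),\\
(Y,v)&\mapsto(0,\lambda_l(Y)e_j)&&(1\le l\le m,\ j=1,2),
\end{aligned}
$$
followed by the identity. Call the list $C_1,\dots,C_h$.

Consider a two-dimensional subspace $U$ invariant under this list. The first operator forces a splitting $U=U'\oplus U''$, with $U'\le\operatorname{Sym}_n$ and $U''\le\mathbb F^n$. If $U'=0$, every plane $U''$ is allowed. These planes contribute $\binom n2_q$.

Suppose instead that $U'$ contains some $Y\ne0$. All columns of $Y$ lie in $U''$, so both $U'$ and $U''$ are lines. Write $U''=\langle x\rangle$. A symmetric matrix with column space $\langle x\rangle$ is a multiple of $xx^{\mathsf T}$, in every characteristic. The line $U''$ cannot contain both $e_1$ and $e_2$, so $\lambda_l(Y)=0$ and hence $Q_l(x)=0$ for every $l$. Conversely, each projective zero $[x]$ gives the invariant plane $\langle xx^{\mathsf T}\rangle\oplus\langle x\rangle$.

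The right side of the claimed formula thus counts the invariant planes in $E$. By Lemma 6.1, it also counts the $2h$-dimensional subspaces of $W=E^h$ invariant under $A$ and $B$.

On $V=W\oplus W$, let the five views of $(x,y)$ be
$$
y,\qquad x,\qquad y-x,\qquad y-Ax,\qquad y-Bx.
$$
Their kernels are $W\oplus0$, $0\oplus W$, $\operatorname{gr}I$, $\operatorname{gr}A$, and $\operatorname{gr}B$. Each has dimension $\dim W$ over every field.

A $4h$-dimensional subspace meets each of the first two kernels in dimension $2h$ exactly when it has the form $U_1\oplus U_2$ with $\dim U_1=\dim U_2=2h$. Such a subspace meets $\operatorname{gr}C$ in dimension $2h$ exactly when $CU_1\subseteq U_2$. The last three conditions therefore say that $U_1=U_2$ and that this space is invariant under $A$ and $B$. ∎

### 6.2 Universality and completeness

**Theorem 6.3 (Five-view universality).** *Let $\mathcal E$ be a finite system of polynomial equations over $\mathbb Z$. There are five-view presentations $\mathcal B_1,\dots,\mathcal B_J$ with integer generator matrices, equal-rank over every field, and rational functions $\gamma_1,\dots,\gamma_J\in\mathbb Q(z)$ such that*
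$$
\#\{\mathbb F_q\text{-solutions of }\mathcal E\}
=\sum_{j=1}^J\gamma_j(q)\,N_*(\mathcal B_j\text{ over }\mathbb F_q)
$$
*for every prime power $q$.*

*Proof.* Introduce variables for intermediate products until every equation has degree at most two. This preserves the number of solutions over every field. If there are no variables, add one and set it equal to zero. Homogenize every equation to degree two with a new variable $x_0$.

The number of solutions is now the number of projective zeros, minus the number that remain after the form $x_0^2$ is adjoined. Proposition 6.2 expresses this as a difference of two profile entries, since the terms $\binom n2_q$ cancel.

Apply Theorem 5.3 to both entries. The dimension vectors do not depend on $q$. Hence the added free coordinates and the coefficient functions do not depend on $q$ either. ∎

**Theorem 6.4 (Five-view counting is #P-complete).** *Fix a prime power $q$ and an integer $L\ge5$. Computing $N_{t^*}$ for equal-rank presentations over $\mathbb F_q$ with $L$ views is #P-complete under polynomial-time Turing reductions.*

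*Proof.* Each subspace has a unique basis in reduced row echelon form, and avoidance can be tested by Gaussian elimination. The problem therefore belongs to #P.

For hardness, reduce from counting the satisfying assignments of a 3-CNF formula [14]. Impose $x_i^2=x_i$ for each variable. Associate $1-x_i$ with the literal $x_i$, and $x_i$ with its negation. For a clause whose three associated expressions are $p_1,p_2,p_3$, introduce a variable $y$ and impose
$$
y=p_1p_2,\qquad yp_3=0.
$$
Over any field, the solutions correspond bijectively to the satisfying assignments.

As in the proof of Theorem 6.3, their number is the difference of two five-view profile entries, for systems of polynomial size. If $L>5$, append zero kernels and prescribe intersection dimension zero for them. Theorem 5.3 computes both entries in polynomial time from section counts of equal-rank presentations with $L$ views. ∎

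**Corollary 6.5 (Failure of polynomial counting).** *There is an equal-rank five-view presentation $\mathcal B$ over $\mathbb Z$ for which no finite set $\mathcal P\subset\mathbb Q[z]$ satisfies*
$$
N_*(\mathcal B\text{ over }\mathbb F_p)\in\{g(p):g\in\mathcal P\}
\qquad\text{for all primes }p.
$$

*Proof.* Write $p-a_p$ for the number of solutions of $y^2=x^3-x$ over $\mathbb F_p$. If $p\equiv1\pmod4$ and $p=a^2+b^2$ with $a$ odd, then $a_p=\pm2a$ [17, Chapter 18]. Thus $|a_p|\le2\sqrt p$. These numbers are unbounded: only $O(\sqrt X)$ integers up to $X$ have the form $a^2+b^2$ with $a$ bounded, whereas the primes $p\equiv1\pmod4$ up to $X$ number about $X/(2\ln X)$.

If the corollary failed, Theorem 6.3 would express every $a_p$ as a value of one of finitely many rational functions. A rational function that is $O(\sqrt p)$ along infinitely many primes is bounded at infinity. The numbers $a_p$ with $p\equiv1\pmod4$ would then be bounded, a contradiction. ∎

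**Abundance of sections.** In an equal-rank system, each kernel contains $(q^{r-t^*}-1)/(q-1)$ projective points. Each point lies in a uniformly random $t^*$-subspace with probability $(q^{t^*}-1)/(q^r-1)$. That subspace therefore meets a given kernel nontrivially with probability less than $1/(q-1)$. For five views and $q\ge7$, at least one sixth of all $t^*$-subspaces are sections. Random sampling finds a section and approximates their number, while exact counting remains #P-complete.

**Fixed intersection data.** In Proposition 6.2, the only nonzero intersections of two or more kernels are
$$
K_1\cap K_4\cong\ker A\cong E,\qquad
K_1\cap K_5\cong\ker B\cong E^{h-1},\qquad
K_3\cap K_5\cong\ker(B-I)\cong\operatorname{Sym}_n.
$$
Their dimensions depend only on $n$ and $m$. The free coordinates of Section 5 enter as direct summands. Consequently, formulas with the same numbers of variables and clauses lead to corresponding queries with identical dimensions for all kernel intersections.

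## 7. Related Work

### 7.1 Avoidance counts and common complements

Counting subspaces that avoid a point set belongs to the critical problem of Crapo and Rota [2]. Lemma 5.1 uses their device of counting linear maps with an avoiding kernel. Gruica and Ravagnani [3] use the same device to obtain an exact formula for two subspaces of equal dimension. For larger families, they bound the number of common complements through the pairwise intersections.

Simas [1] proves counting hardness with an unbounded number of views, shows that kernel-intersection data do not determine $N_t$, and gives an enumeration algorithm with exponential factor $q^{O(r^2)}$. One of that paper's closing problems asks for structural parameters that improve on enumeration. Theorems 4.5 and 6.4 settle the case where the parameter is the number of views.

### 7.2 Subspace systems and quiver Grassmannians

Subspace systems are representations of star-shaped quivers. It is classical that four subspaces have a classification and that five encode pairs of operators through their graphs. The five kernels in Proposition 6.2 are that classical encoding. Lemma 6.1 is a version of the usual reduction from many operators to two.

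The twisted product of Section 4 is the Hall-algebra counting formalism used by Reineke [9]. Caldero and Reineke [10] prove polynomiality of point counts for quiver Grassmannians of extended Dynkin type, and Corollary 4.6 is an avoidance counterpart of that result. The additional content of Theorem 4.5 is a running time polynomial jointly in the dimensions and in $\log q$.

Reineke [11] realizes every projective variety as a quiver Grassmannian by imposing a rank-one condition, and Proposition 6.2 follows that idea. Ringel [12] extends the realization to every wild acyclic quiver over an algebraically closed field. These constructions require a subspace to have large intersections with given subspaces. Theorem 5.3 transfers their expressive power to common complements, where every intersection is zero, without increasing the number of subspaces.

The form of Theorem 6.3 is modeled on the universality theorem of Belkale and Brosnan for graph hypersurfaces [13].

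## 8. Conclusion

Exact section counting takes polynomial time with at most four views and is #P-complete with five. For four views, the count is assembled from matrix ranks and the factorization pattern of one matrix pencil. For five views, free coordinates recover enough intersection data to count the solutions of arbitrary polynomial systems.

Two questions are not settled here.

1. *Pairwise complementary kernels.* The hard instances above have intersecting kernels. Does counting remain #P-hard when the five kernels are pairwise complementary? This is the problem of counting matrices $X$ with $X$, $X-I$, $X-A$, and $X-B$ invertible, given that $0,I,A,B$ have invertible pairwise differences. Theorem 4.5 gives a polynomial-time algorithm when $B$ is omitted.

2. *Modular counting.* The inversion in Theorem 5.3 divides by powers of $q$ and by factors $q^j-1$, so it does not descend to residues modulo a fixed prime. For which primes is the five-view section count hard to compute modulo that prime?

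## References

[1] T. Simas, *Coordinate-view confusability graphs and matroid rank certificates*, arXiv:2602.23520, 2026.

[2] H. H. Crapo and G.-C. Rota, *On the Foundations of Combinatorial Theory: Combinatorial Geometries*, MIT Press, 1970.

[3] A. Gruica and A. Ravagnani, *Common complements of linear subspaces and the sparseness of MRD codes*, SIAM J. Appl. Algebra Geom. 6 (2022); arXiv:2011.02993.

[4] I. M. Gelfand and V. A. Ponomarev, *Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space*, Colloq. Math. Soc. János Bolyai 5 (1972), 163–237.

[5] L. A. Nazarova, *Representations of a tetrad*, Izv. Akad. Nauk SSSR Ser. Mat. 31 (1967), 1361–1378.

[6] G. Medina and A. Zavadskij, *The four subspace problem: an elementary solution*, Linear Algebra Appl. 392 (2004), 11–23.

[7] V. Dlab and C. M. Ringel, *Indecomposable representations of graphs and algebras*, Mem. Amer. Math. Soc. 6 (1976), no. 173.

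[8] A. Mróz, *The dimensions of the homomorphism spaces to indecomposable modules over the four subspace algebra*, arXiv:1207.2081.

[9] M. Reineke, *The Harder–Narasimhan system in quantum groups and cohomology of quiver moduli*, Invent. Math. 152 (2003), 349–368.

[10] P. Caldero and M. Reineke, *On the quiver Grassmannian in the acyclic case*, J. Pure Appl. Algebra 212 (2008); arXiv:math/0611074.

[11] M. Reineke, *Every projective variety is a quiver Grassmannian*, Algebr. Represent. Theory 16 (2013), 1313–1314.

[12] C. M. Ringel, *Quiver Grassmannians for wild acyclic quivers*, Proc. Amer. Math. Soc. 146 (2018); arXiv:1703.08782.

[13] P. Belkale and P. Brosnan, *Matroids, motives, and a conjecture of Kontsevich*, Duke Math. J. 116 (2003), 147–188.

[14] L. G. Valiant, *The complexity of enumeration and reliability problems*, SIAM J. Comput. 8 (1979), 410–421.

[15] A. Storjohann, *Algorithms for Matrix Canonical Forms*, doctoral thesis, ETH Zürich, 2000.

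[16] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013, Chapter 14.

[17] K. Ireland and M. Rosen, *A Classical Introduction to Modern Number Theory*, 2nd ed., Springer, 1990.
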